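\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage{titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
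\newcommand{\bR}{\mathbf{R}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}

\title{The Double-Commutator Reduction\\via a Single Gram--Schmidt Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the algebraic diversity framework, a generator is matched to an $M\times M$ covariance by making their normalized commutator as small as possible. Thornton showed that the best generator in the span of $d$ given matrices is a lowest eigenvector of a double-commutator eigenvalue problem, and that it is found in $O(d^2M^2+d^3)$ operations for a sparse basis and $O(dM^3+d^2M^2+d^3)$ for a dense one. That proof imports the generalized Rayleigh--Ritz theorem and a cubic-time eigensolver. We replace both by one short lemma: Gram--Schmidt orthogonalization in a shifted commutator form breaks down exactly when the shift is at least the optimal value. At the optimal shift, the vector on which it breaks down is the optimal generator. Bisection on the shift gives the operation count. The only other tool is the Cauchy--Schwarz inequality. The proof needs no spectral theorem, compactness, differentiation, law of inertia, or convergence theory for eigensolvers.
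\end{abstract}

\medskip\noindent\textbf{Index Terms}: Group selection, double commutator, Hermitian pencil, Gram--Schmidt process, bisection.

\section{Introduction}\label{sec:intro}

Algebraic diversity~\cite{thornton_ad} estimates second-order statistics by averaging one observation over a group action. The method calls for an action that commutes, or nearly commutes, with the covariance. Thornton~\cite{thornton_dc} looks for a generator of such an action inside a prescribed linear space of matrices.

\begin{problem}[Group Selection Within a Span]\label{prob:span}
Let $\bR\in\mathbb{C}^{M\times M}$ be Hermitian and nonzero, and let $B_1,\ldots,B_d\in\mathbb{C}^{M\times M}$ be linearly independent. Among the matrices $\bA(\bc)=\sum_k c_kB_k$ with $\bc\in\mathbb{C}^d\setminus\{\mathbf{0}\}$, minimize the commutativity residual
\begin{equation}\label{eq:delta}
\delta(\bA,\bR)=\frac{\|\bR\bA-\bA\bR\|_F}{\|\bA\|_F\,\|\bR\|_F}.
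\end{equation}
\end{problem}

The main result of~\cite{thornton_dc}, its Polynomial-Time Reduction theorem, solves this problem through a $d\times d$ generalized eigenvalue problem (GEVP). It appears below as Theorem~\ref{thm:main}.

\subsection{The Proof Landscape}

The proof in~\cite{thornton_dc} writes $\delta^2$ as a ratio of quadratic forms and then uses two standard facts: a lowest generalized eigenvector minimizes such a ratio, and a GEVP can be solved in $O(d^3)$ operations. These facts carry the whole difficulty, because every definite pencil occurs, up to a shift, in an instance of Problem~\ref{prob:span} (Proposition~\ref{prop:every}).

The two facts are normally proved separately. The first comes from the spectral theorem, or from compactness and differentiation. The second comes from the analysis of a numerical eigensolver. We obtain both from one recursion.

\subsection{Contributions}

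\begin{enumerate}
\item We show that a Gram--Schmidt run decides whether a proposed residual is achievable and, if so, returns a generator that achieves it (Lemma~\ref{lem:test}).
\item We deduce the reduction and both complexity bounds, for complex data and with no assumption on eigenvalue multiplicities or gaps (Theorem~\ref{thm:main}). The optimality certificate follows (Corollary~\ref{cor:cert}).
\end{enumerate}

\subsection{Related Work}

\textbf{Commutator minimization.} The theorem is due to Thornton~\cite{thornton_dc}, who returns to it as a Rayleigh--Ritz problem in~\cite[Theorem~7.3]{thornton_kl}. The identity~\eqref{eq:gram} below appears in~\cite{thornton_dc}. With a Hamiltonian in place of $\bR$ and an orthogonal basis, the same minimization was studied earlier by Kim et al.~\cite{kim}. O'Brien et al.~\cite{obrien} derive its eigenvalue equation by differentiation, and Lin and Motrunich~\cite{lin} treat it as a smallest singular value problem.

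\textbf{Elementary existence of eigenvalues.} The closest earlier argument is that of Geck~\cite{geck}, who shows that a symmetric matrix has a real eigenvalue using only an infimum and diagonalization by congruence. The second half of the proof of Lemma~\ref{lem:test} rests on the same idea. We stop at the first nonpositive pivot, so the general diagonalization theorem is not needed and the minimizer is exhibited directly. Applying Cauchy--Schwarz to the optimally shifted form is a standard device~\cite[Proposition~6.9]{brezis}.

\textbf{Bisection and failed factorizations.} Locating the eigenvalues of a pencil from signs arising in elimination is classical~\cite{peters,haugazeau}, and is usually justified by Sturm sequences or Sylvester's law of inertia. Our test is a square-root-free form of the Cholesky test for definiteness. Extracting a vector of nonpositive curvature when that test fails is familiar from trust-region methods~\cite{more}. We claim none of these devices as new. Our contribution is to arrange them so that one lemma proves the entire theorem.

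\section{Mathematical Preliminaries}\label{sec:prelim}

A star denotes the conjugate transpose, $[X,Y]=XY-YX$, and $\langle X,Y\rangle=\Tr(X^*Y)$. The coordinate vectors of $\mathbb{C}^d$ are $\be_1,\ldots,\be_d$. Costs count scalar arithmetic operations and comparisons. We use the Cauchy--Schwarz inequality in its semidefinite form: if $\bH$ is Hermitian positive semidefinite, then
\begin{equation}\label{eq:cs}
|\mathbf{x}^*\bH\mathbf{y}|^2\le(\mathbf{x}^*\bH\mathbf{x})(\mathbf{y}^*\bH\mathbf{y}).
\end{equation}
This is the discriminant condition for $(\mathbf{x}+z\mathbf{y})^*\bH(\mathbf{x}+z\mathbf{y})$ to be nonnegative for all $z\in\mathbb{C}$.

\subsection{The Shifted Commutator Form}

Define the $d\times d$ matrices $\bM$ and $\bG$ by
\begin{equation}\label{eq:MG}
M_{ij}=\langle B_i,[\bR,[\bR,B_j]]\rangle,\qquad G_{ij}=\langle B_i,B_j\rangle,
\end{equation}
and put $\bC_j=[\bR,B_j]$. Since $\bR$ is Hermitian, $\langle X,\bR Y\rangle=\langle\bR X,Y\rangle$ and $\langle X,Y\bR\rangle=\langle X\bR,Y\rangle$. Subtracting, with $X=B_i$ and $Y=\bC_j$, gives
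\begin{equation}\label{eq:gram}
M_{ij}=\langle\bC_i,\bC_j\rangle .
\end{equation}
Thus $\bM$ and $\bG$ are Gram matrices, and $\bH_t=\bM-t\bG$ is Hermitian for real $t$.

For $\bc\ne\mathbf{0}$ we have $\bA(\bc)\neq\mathbf{0}$, so we may set
\[
r(\bc)=\frac{\|[\bR,\bA(\bc)]\|_F^2}{\|\bA(\bc)\|_F^2},\qquad \mu=\inf_{\bc\neq\mathbf{0}}r(\bc)\ge0 .
\]
Since $r=\|\bR\|_F^2\,\delta^2$, Problem~\ref{prob:span} asks for a minimizer of $r$. By~\eqref{eq:gram}, for every scalar $t$,
\begin{equation}\label{eq:shift}
\bc^*\bH_t\bc=\bigl(r(\bc)-t\bigr)\,\|\bA(\bc)\|_F^2 .
\end{equation}

\subsection{The Gram--Schmidt Test}

We orthogonalize the coordinate vectors as though $\bH_t$ defined an inner product.

\begin{definition}[Test at Level $t$]\label{def:test}
Given a real number $t$, compute for $k=1,\ldots,d$
\begin{equation}\label{eq:gs}
\bu_k=\be_k-\sum_{j<k}\frac{\bu_j^*\bH_t\be_k}{p_j}\,\bu_j,\qquad p_k=\bu_k^*\bH_t\bu_k .
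\end{equation}
As soon as some $p_k\le0$, stop and return $\bu_k$. In that event the test is said to \emph{break down}.
\end{definition}

Only positive numbers occur as divisors. Each step costs $O(d^2)$, so the test costs $O(d^3)$.

\begin{lemma}[Breakdown]\label{lem:test}
The test at level $t$ breaks down if and only if $t\ge\mu$. The vector $\bu$ that it then returns is nonzero and satisfies $r(\bu)\le t$.
\end{lemma}

\begin{proof}
The $k$th entry of $\bu_k$ is $1$ and its later entries vanish. Hence $\bu_k\neq\mathbf{0}$, and if $p_k\le0$ then~\eqref{eq:shift} gives $\mu\le r(\bu_k)\le t$.

Suppose instead that every $p_k$ is positive. The $\bu_k$ form a basis, and induction on $k$ in~\eqref{eq:gs} gives $\bu_j^*\bH_t\bu_k=0$ for $j<k$. Put $\kappa=\sum_k\|\bA(\bu_k)\|_F^2/p_k>0$. For $\bc=\sum_kz_k\bu_k$, the triangle and Cauchy--Schwarz inequalities give
\[
\|\bA(\bc)\|_F^2\le\kappa\sum_kp_k|z_k|^2=\kappa\,\bc^*\bH_t\bc .
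\]
By~\eqref{eq:shift}, $r(\bc)\ge t+1/\kappa$ for all $\bc\ne\mathbf{0}$. Therefore $\mu>t$.
\end{proof}

\section{The Double-Commutator Reduction}\label{sec:reduction}

\begin{theorem}[Polynomial-Time Reduction~\cite{thornton_dc}]\label{thm:main}
Consider the GEVP
\begin{equation}\label{eq:gevp}
\bM\bc=\lambda\bG\bc
\end{equation}
for the matrices in~\eqref{eq:MG}.
\begin{enumerate}
\item[(i)] Its eigenvalues are real, and the least of them is $\lambda_{\min}=\mu$. The matrix $\bA(\bc)$ solves Problem~\ref{prob:span} if and only if $\bc$ is an eigenvector for $\lambda_{\min}$.
\item[(ii)] Forming~\eqref{eq:gevp}, solving it for $\lambda_{\min}$ and $\bc$, and forming $\bA(\bc)$ take $O(d^2M^2+d^3)$ operations if each $B_j$ has $O(M)$ nonzero entries. For an arbitrary basis they take $O(dM^3+d^2M^2+d^3)$.
\end{enumerate}
\end{theorem}

The reduction is exact. The $O(d^3)$ term for the solve has its usual meaning, a count at any fixed precision (see Remark~\ref{rem:precision}).

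\begin{proof}
By Lemma~\ref{lem:test}, the test at level $\mu$ returns a minimizer of $r$, so minimizers exist. Let $\bc$ be any of them. By~\eqref{eq:shift}, $\bH_\mu$ is positive semidefinite and $\bc^*\bH_\mu\bc=0$. Then~\eqref{eq:cs} gives $\be_i^*\bH_\mu\bc=0$ for every $i$, that is, $\bM\bc=\mu\bG\bc$. Conversely, if $\bc\neq\mathbf{0}$ satisfies~\eqref{eq:gevp}, then~\eqref{eq:shift} at $t=\lambda$ gives $\lambda=r(\bc)\ge\mu$. This proves~(i).

\textit{Complexity.} A nonzero entry of $B_j$ contributes one scaled column of $\bR$ to $\bR B_j$ and one scaled row to $B_j\bR$. So each $\bC_j$ costs $O(M^2)$ in the sparse case and $O(M^3)$ in general. By~\eqref{eq:gram}, the matrices $\bM$ and $\bG$ cost a further $O(d^2M^2)$. Forming $\bA(\bc)$ costs $O(dM^2)$.

To solve~\eqref{eq:gevp}, maintain
\begin{equation}\label{eq:bracket}
\ell\le\mu\le r(\bc)\le h,
\end{equation}
starting from $\ell=0$, $\bc=\be_1$, and $h=M_{11}/G_{11}$. Run the test at $t=(\ell+h)/2$. If it returns a vector $\bu$, replace $(h,\bc)$ by $(t,\bu)$. Otherwise replace $\ell$ by $t$. By Lemma~\ref{lem:test}, this preserves~\eqref{eq:bracket}, and it halves $h-\ell$. Each bit of precision therefore costs $O(d^3)$. Adding the costs proves~(ii).
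\end{proof}

\begin{corollary}[Optimality Certificate]\label{cor:cert}
The least value of $\delta^2$ on the span is $\lambda_{\min}/\|\bR\|_F^2$. In particular, $\lambda_{\min}$ vanishes exactly when some nonzero matrix in the span commutes with $\bR$.
\end{corollary}

\begin{proof}
The function $r=\|\bR\|_F^2\,\delta^2$ attains its infimum $\mu=\lambda_{\min}$.
\end{proof}

\begin{remark}[Precision]\label{rem:precision}
Since $\|[\bR,B_1]\|_F\le2\|\bR\|_F\|B_1\|_F$, the initial $h$ is at most $4\|\bR\|_F^2$. After $b+2$ tests, the value of $\delta^2$ at $\bA(\bc)$ is thus within $2^{-b}$ of the optimum, whatever $d$, $M$, and the data may be. The vector $\bc$ also satisfies the eigenvalue equation approximately. Indeed, summing~\eqref{eq:cs} over $\mathbf{x}=\be_1,\ldots,\be_d$ and using $\Tr\bH_\mu\le\Tr\bM$ gives
\[
\|\bM\bc-\lambda_{\min}\bG\bc\|_2^2\le(h-\ell)\,\Tr(\bM)\,\|\bA(\bc)\|_F^2 .
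\]
If a GEVP is simply charged $O(d^3)$ as a primitive, as in~\cite{thornton_dc}, the bisection can be omitted from the proof.
\end{remark}

\begin{example}[The Test for $d=2$]\label{ex:two}
Let $\bR=\diag(1,2)$, $B_1=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$, and $B_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Then $\bM=\bI$ and $\bG=\left(\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\right)$. For $t<1/2$,
\[
p_1=1-2t,\qquad p_2=\frac{1-5t+5t^2}{1-2t}.
\]
Breakdown first occurs at $t=(5-\sqrt5)/10$. This number is $\lambda_{\min}$, and $\bu_2=(t/(1-2t),\,1)^T$ is its eigenvector. The data are integers and $\lambda_{\min}$ is irrational, so an arithmetic count for the solve must refer to finite precision.
\end{example}

\section{Discussion}\label{sec:discussion}

Nothing in this section is used in the proof above.

\subsection{Comparison to Earlier Proofs}

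The next observation explains why a comparison of proofs should count the Rayleigh--Ritz theorem and the eigensolver as part of the work.

\begin{proposition}[Every Definite Pencil Occurs]\label{prop:every}
Let $\bM_0$ be positive semidefinite and $\bG_0$ positive definite, both Hermitian of order $d$. There are a positive definite $\bR$ of order $2d$ and a basis with at most $2d$ nonzero entries per element for which $\bM=\bM_0$ and $\bG=\bG_0$.
\end{proposition}

\begin{proof}
Choose $a>0$ so large that $\bG_0-a^{-2}\bM_0$ is positive semidefinite. Write this matrix as $U^*U$, and write $a^{-2}\bM_0=V^*V$, with $U$ and $V$ square. Let $\bR=\diag(\bI_d,(1+a)\bI_d)$, and let $B_j$ have first column $\binom{U\be_j}{V\be_j}$ and zeros elsewhere. Then $\bC_j$ has first column $\binom{\mathbf{0}}{aV\be_j}$ and zeros elsewhere. Hence $\bM=a^2V^*V=\bM_0$ and $\bG=U^*U+V^*V=\bG_0$. The $B_j$ are independent because $\bG_0$ is definite.
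\end{proof}

Any Hermitian matrix becomes semidefinite after a large multiple of $\bG_0$ is added. Theorem~\ref{thm:main}(i) is therefore equivalent to the Rayleigh--Ritz characterization of the least eigenvalue, even for sparse bases.

\begin{table}[t]
\centering
\caption{Ingredients of a complete proof}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.23\columnwidth}p{0.40\columnwidth}p{0.25\columnwidth}@{}}
\toprule
\textbf{Step} & \textbf{Standard route} & \textbf{Here}\\
\midrule
Minimum is attained & Spectral theorem, or compactness & Test at $t=\mu$\\
Eigenvalue equation & Spectral theorem, or differentiation & Inequality~\eqref{eq:cs}\\
Computing $\lambda_{\min}$ & Tridiagonal reduction and QR iteration, or inertia counts~\cite{golub} & Same test, bisected\\
Computing $\bc$ & Accumulated rotations, or inverse iteration~\cite{golub} & Output of the test\\
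\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists what each route requires. For part~(i) alone, the classical argument by compactness and differentiation is about as short as ours, although it uses more analysis. It says nothing about the cost of the solve, which then needs a second and longer argument. The saving here is in the theorem as a whole: the lemma that replaces compactness is also the solver and its correctness proof. We make no claim of a practical speedup. Standard solvers depend more mildly on the precision, and we do not analyze rounding errors.

\subsection{Scope of the Reduction}

Problem~\ref{prob:span} is the problem that the proof in~\cite{thornton_dc} solves, and it is the formulation stated in~\cite[Theorem~7.3]{thornton_kl}. It admits every nonzero matrix in the span as a candidate. The theorem would be false if it were read as promising a subgroup of $S_M$.

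\begin{example}[A Minimizer That Is Not a Permutation]\label{ex:scope}
Let $\bR=\diag(1,2)$, $B_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $B_2=\diag(1,0)$. The span contains the generator $B_1$ of $S_2$. However, $\bM=\diag(2,0)$ and $\bG=\diag(2,1)$, so the minimizers are the nonzero multiples of $B_2$. Their row sums are unequal, so none is a permutation matrix or the adjacency matrix of a Cayley graph.
\end{example}

For the discrete search over subgroups, Corollary~\ref{cor:cert} supplies a lower bound on the residual of every candidate that lies in the span.

\section{Conclusion}\label{sec:conclusion}

The double-commutator reduction follows from running Gram--Schmidt on the form $\bM-t\bG$ and stopping at the first nonpositive pivot. The least level at which the process breaks down is the least eigenvalue, and the vector returned at that level gives an optimal generator. Bisection on the level supplies the cubic term in the operation count, so the optimality statement and both complexity bounds rest on the same lemma.

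\end{document}
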